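# How Many Gradients Does a Sampled Monotonicity Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** A black-box branch-and-bound method may discard a box when some partial derivative has the same sign at all sample points. We ask how many points make this test safe, meaning that for every quadratic function of $n$ variables a box containing a stationary point is kept with probability at least $1-\epsilon$. Gradients are exact, and the points may lie in the box enlarged by a factor $1+\delta$, where $0<\delta\le1$. We describe a randomized adaptive rule which needs $O(\delta^{-1}\log^3(n/\epsilon))$ points, whatever the Hessian. With $2\epsilon$ in place of $\epsilon$, the guarantee extends to $C^2$ functions on sufficiently small boxes of bounded side ratio around a nondegenerate stationary point. In comparison, for $\epsilon=1/2$, non-adaptive rules need exponentially many points, deterministic rules need $n+O(1)$, and every rule needs $\Omega(\log n/\log\log n)$.

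## 1 Introduction

Branch-and-bound methods minimize a smooth function $f$ over a box $D\subseteq\mathbb R^n$ by subdividing $D$ and discarding pieces which cannot contain a solution. One of their tools is the *monotonicity test*: if a partial derivative has no zero in a box $B$, then $B$ contains no stationary point. Interval arithmetic makes this test rigorous when a formula for $f$ is available [9].

Madsen and Zertchaninov [10] carried the test over to black-box functions by inspecting the signs of the gradient at sample points. They use up to $2n+1$ regular points, possibly supplemented by random ones. The test may then discard a solution, so they store the discarded boxes and restart from them. They leave the number of points to the user, recommending at least $n$ for multimodal functions.

We ask how many points are really needed if they are well chosen. No number suffices for all smooth functions, since a narrow well can be hidden in a linear slope. Subdivision produces small boxes, however, and near a nondegenerate stationary point $f$ is almost quadratic. We therefore require safety for all quadratics, with no restriction on the Hessian or on the position of the stationary point in $B$. The points may lie in $B$ enlarged by a factor $1+\delta$. A similar allowance, of ten percent, is made for the local searches in [10].

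Table 1 gives the answer. When the points are chosen both adaptively and at random, a power of $\log n$ is enough.

| Choice of points | Necessary | Sufficient |
|---|---|---|
| In advance (random or not) | $\frac12e^{n/128}$ | $2^n$ |
| Adaptive, deterministic | $n-1$ | $n+2$ |
| Adaptive, randomized | $\dfrac{\log n}{15\log\log n}$ | $O(\delta^{-1}\log^3n)$ |

Table 1: Points needed to keep, with probability at least $1/2$, every box containing a stationary point of a quadratic ($0<\delta\le1$, $n$ large)

We know of no earlier study of this question. The best bound we know from existing techniques, valid for all Hessians, is linear in $n$: one recovers the quadratic and samples its stationary point. Braverman, Hazan, Simchowitz and Woodworth [3] showed that minimizing a convex quadratic to polynomial accuracy takes of order $n$ gradients, up to logarithms, even with randomization. The new rule avoids this cost because it does not have to locate the stationary point.

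Other work on monotonicity uses a formula for $f$ or enclosures of its derivatives [4], [14]. Closer to our setting, Anikin et al. [1] determine when the gradient signs at the centre of a box justify keeping a single subbox. For quadratics their answer is a diagonal dominance condition.

Section 2 describes the interval and sampled tests. Section 3 presents the new rule and proves its safety. Section 4 proves the lower bounds of Table 1.

## 2 The General Monotonicity Test

After shifting and scaling the variables we may take $B=Q\equiv[-1,1]^n$. The enlarged box is $Q_\delta=(1+\delta)Q$, and $f$ is assumed to be defined there. Throughout, $n\ge2$, $0<\delta\le1$ and $0<\epsilon\le1/2$. The gradient is denoted $f'$, and $\|\cdot\|$ is the Euclidean or spectral norm. Arithmetic is exact.

### 2.1 Interval Version

The range of each $f'_i$ over the box is enclosed in an interval. The box is discarded if one of these intervals excludes zero. (Its intersection with the boundary of $D$ is treated separately.) A box containing a stationary point is never discarded.

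### 2.2 Sampled Version

A *rule with $N$ points* evaluates $f$ and $f'$ at no more than $N$ points of $Q_\delta$. It is *adaptive* if a point may depend on earlier evaluations. Coordinate $i$ is *settled* when the observed values of $f'_i$ are neither all positive nor all negative. The box is kept if every coordinate is settled, and is discarded otherwise.

Every rule discards $Q$ whenever the interval test would discard $Q_\delta$. Thus the difficulty lies in keeping the right boxes.

**Definition 1** *A rule is $\epsilon$-safe if it keeps $Q$ with probability at least $1-\epsilon$ for every function*

$$f(x)=\tfrac12x^THx-b^Tx,\qquad H=H^T,\qquad b=Hu\ \text{ for some }u\in Q. \tag{1}$$

The regular points of [10] are $0$ and $\pm\frac23e_j$, $j=1,\dots,n$. Even for $H=I$ they keep $Q$ only when $\|u\|_\infty\le2/3$, which is a fraction $(2/3)^n$ of the possible positions.

Two safe rules are immediate:

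- Use the $2^n$ vertices. An affine function which vanishes in $Q$ cannot have one strict sign at all of them.
- Use $0,e_1,\dots,e_n$ to determine $H$ and $b$, and then sample a solution of $Hu=b$ in $Q$. This takes $n+2$ points.

## 3 The New Rule

The rule maintains a set $S$ containing all unsettled coordinates, and positive weights $d_1,\dots,d_n$. We explain it for the function (1). The first evaluation gives $b=-f'(0)$ and settles the coordinates with $b_i=0$. For $i\in S$ let $a_i^T$ be the $i$-th row of $H$ divided by $b_i$, so that

$$a_i^Tu=1,\qquad i\in S. \tag{2}$$

Let $A$ be the $n\times n$ matrix with these rows and with zero rows outside $S$. Put

$$\Delta=\operatorname{diag}(d_1,\dots,d_n),\qquad M=A\Delta^{-1/2}.$$

If $\|M\|$ is small, a short least squares calculation solves (2) well enough to settle half of $S$. If $\|M\|$ is large, the power method finds a direction which $M$ stretches. Sampling along that direction settles the rows responsible, or else the weights of the columns responsible are increased.

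The ingredients have precedents. Removing rows so as to decrease a trace potential is the filtering technique of robust statistics, see [7] and, for traces of powers, [6]. The matrix $\Delta$ plays the part of a Pietsch factorization, as computed by Tropp [15], and its update resembles that of AdaGrad [8]. The dichotomy was suggested by the factorization theorems of Nikishin and Maurey [11]. The feature special to our problem is that the rows which obstruct the least squares calculation can be settled by sampling.

The parameters are

$$p=\lceil\log_4n\rceil,\qquad T=\lceil C_0\log^2(n/\epsilon)\rceil,\qquad k=\lceil192\sqrt T/\delta\rceil,$$

where $C_0$ is a sufficiently large absolute constant. The rule is shown in Figure 1.

> $b:=-f'(0)$, $\ S:=\{i\mid b_i\ne0\}$, $\ d_l:=1/n$ for all $l$
> *probe*(a uniform random point of $Q$)
> **repeat** at most $T$ times, **while** $S\neq\emptyset$
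> &emsp;&emsp;*least-squares* $\to y$
> &emsp;&emsp;*power-vector* $\to z$
> &emsp;&emsp;**for** each $l$ **do** $\ d_l:=d_l+z_l^2/T$, then $x_l:=z_l/\sqrt{Td_l}$
> &emsp;&emsp;*probe*($x$), *probe*($y$)
> **end**

Figure 1: The new rule

The procedures are as follows.

- *Products.* For $v\ne0$ we calculate
$$Hv=\|v\|_\infty\big(f'(v/\|v\|_\infty)-f'(0)\big), \tag{3}$$
and we put $H0=0$. Since $H$ is symmetric, a product with $A$, $A^T$, $M$ or $M^T$ costs one sample point in $Q$. For non-quadratic $f$ we take (3) as the definition of the product.

- *probe(x),* for $x\in Q$. Draw $\lambda$ uniformly from $[1+\delta/2,\,1+\delta]$. Delete from $S$ every $i$ with $f'_i(\lambda x)f'_i(-\lambda x)\le0$. These coordinates are settled. For (1) the product equals $b_i^2(1-\lambda^2(a_i^Tx)^2)$, so
$$|a_i^Tx|\le1-\delta/3\quad\text{for every }i\text{ which remains in }S. \tag{4}$$

- *power-vector.* Draw a standard normal vector $g$, and let $z$ be $(M^TM)^pg$ scaled to unit length. If this vector vanishes, put $z=0$.

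- *least-squares.* Make $k$ accelerated projected gradient steps for $\varphi(y)=\sum_{i\in S}(a_i^Ty-1)^2$. With $\Lambda=512\,T|S|$, $y_0=v_1=0$ and $t_1=1$, the steps are
$$y_j=\operatorname{clip}\big(v_j-\Lambda^{-1}\Delta^{-1}\varphi'(v_j)\big),\qquad v_{j+1}=y_j+\frac{t_j-1}{t_{j+1}}(y_j-y_{j-1}).$$
Here $t_{j+1}=\frac12(1+\sqrt{1+4t_j^2})$, and clip truncates each coordinate to $[-1,1]$. The result is $y=y_k$.

All random draws are independent. One pass through the loop is called a *round*. Both $x$ and $y$ lie in $Q$, so all sample points lie in $Q_\delta$. A round adds at most $1/T$ to the sum of the weights, hence $\sum_l d_l\le2$ throughout.

We now analyze the rule for the function (1). In Lemmas 1 and 3, $M$ and $S\ne\emptyset$ denote the values at the start of a round. Note that $M\ne0$ by (2).

**Lemma 1** *If $\|M\|\le16\sqrt{T|S|}$, then the round deletes at least half of $S$.*

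**Proof:** We use [2, Theorem 4.4]. If a convex function has a $\Lambda$-Lipschitz gradient, then $k$ accelerated projected gradient steps over a closed convex set leave an error in value of at most $2\Lambda R^2/(k+1)^2$. Here $R$ is the distance from the starting point to a minimizer.

The procedure *least-squares* is this method in the variables $\Delta^{1/2}y$. In these variables the gradient of $\varphi$ has Lipschitz constant $2\|M\|^2\le\Lambda$. By (2) we have $\varphi(u)=0$, and $\|\Delta^{1/2}u\|^2\le2$. Therefore

$$\varphi(y)\le 2048\,T|S|/k^2\le\delta^2|S|/18 .$$

By (4), each index which survives *probe*($y$) contributes at least $\delta^2/9$ to $\varphi(y)$. Hence at most $|S|/2$ survive. ∎

Progress in the other rounds is measured by

$$\Psi(M)=\operatorname{tr}\,(M^TM)^{2p}=\operatorname{tr}\,(MM^T)^{2p}.$$

Define the shares of the rows and of the columns by

$$r_i=\big((MM^T)^{2p}\big)_{ii}/\Psi(M),\qquad s_l=\big((M^TM)^{2p}\big)_{ll}/\Psi(M).$$

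Each family is nonnegative and sums to 1.

**Lemma 2** *If $P$ and $E$ are diagonal matrices with entries in $[0,1]$, then*

$$\Psi(PME)\le\Psi(M)\,\min\Big\{\sum_iP_{ii}^2r_i,\ \sum_lE_{ll}^2s_l\Big\}.$$

**Proof:** Let $X=M^TM$, and let $v_1,\dots,v_n$ be orthonormal eigenvectors of $EXE$. Since $\|Ev_j\|\le1$, Jensen's inequality in an eigenbasis of $X$ gives

$$(v_j^TEXEv_j)^{2p}\le v_j^TEX^{2p}Ev_j.$$

Summation gives $\Psi(ME)\le\Psi(M)\sum_lE_{ll}^2s_l\le\Psi(M)$. Transposition gives the corresponding bound for $PM$. Thus multiplying any matrix by such a factor, on either side, does not increase $\Psi$. Hence $\Psi(PME)\le\min\{\Psi(PM),\Psi(ME)\}$. ∎

**Lemma 3** *No round increases $\Psi$. If $\|M\|>16\sqrt{T|S|}$, then with conditional probability at least $1/24$, given the past, the round multiplies $\Psi$ by at most $1-768^{-2}$.*

**Proof:** Let $d_l^+$ be the new weights. The new matrix is $M^+=PME$, where $E_{ll}=\sqrt{d_l/d_l^+}$ and $P$ is the coordinate projection on the surviving indices. The first statement follows from Lemma 2.

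The definition of $x$ gives $M^+z=\sqrt T\,PAx$. Hence, by (4),

$$\|M^+z\|\le\sqrt{T|S|}. \tag{5}$$

We show that so large a reduction in a random direction requires a change in a fixed share of the rows or of the columns. Consider the centred normal vectors

$$\zeta=\Psi(M)^{-1/2}(M^TM)^pg,\qquad \xi=M\zeta/\|M\|.$$

We have $\mathbb E\zeta_l^2=s_l$. Also $\mathbb E\xi_i^2\le r_i$, since $(MM^T)^{2p+1}\preceq\|M\|^2(MM^T)^{2p}$. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $M$, then the power mean inequality gives

$$\mathbb E\|\xi\|^2=\frac{\sum_j\sigma_j^{4p+2}}{\sigma_1^2\,\Psi(M)}\ge\frac{(\Psi(M)/n)^{1/(2p)}}{\sigma_1^2}\ge n^{-1/(2p)}\ge\frac12 .$$

A centred normal vector satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. By the Paley–Zygmund inequality, $\|\xi\|\ge1/2$ with probability at least $1/12$.

The sums $\sum_l\zeta_l^4/s_l$ and $\sum_i\xi_i^4/r_i$ have means at most 3. (Terms with zero denominator have zero numerator and are omitted.) Each sum exceeds 144 with probability at most $1/48$. Thus, with probability at least $1/24$, we have $\|\xi\|\ge1/2$ and both sums are at most 144. Assume that this happens. The Cauchy–Schwarz inequality then gives, for all coefficients $\alpha_j\ge0$,

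$$\sum_l\alpha_l\zeta_l^2\le12\Big(\sum_l\alpha_l^2s_l\Big)^{1/2},\qquad \sum_i\alpha_i\xi_i^2\le12\Big(\sum_i\alpha_i^2r_i\Big)^{1/2}. \tag{6}$$

In particular $\|\zeta\|<4$. Since $z=\zeta/\|\zeta\|$, inequality (5) and the assumption on $\|M\|$ give $\|M^+\zeta\|\le\|M\|/4$. From the identity

$$M\zeta=(I-P)M\zeta+PM(I-E)\zeta+M^+\zeta$$

we obtain

$$\tfrac12\le\|(I-P)\xi\|+\|(I-E)\zeta\|+\tfrac14 .$$

So one of the two norms on the right is at least $1/8$. Apply (6), and use $(1-t)^4\le1-t^2$ for $t\in[0,1]$. It follows that

$$\sum_i(1-P_{ii}^2)r_i\ge768^{-2}\qquad\text{or}\qquad\sum_l(1-E_{ll}^2)s_l\ge768^{-2}.$$

Lemma 2 completes the proof. ∎

**Theorem 1** *The rule of Figure 1 is $\epsilon$-safe, and it uses $O(\delta^{-1}\log^3(n/\epsilon))$ points of $Q_\delta$. The implied constant is absolute.*

**Proof:** The number of points is at most $3+T(2k+2p+4)$, which is of the stated order.

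If $x$ is uniform in $Q$, then $|a_i^Tx|\le1$ has probability at most $1/\|a_i\|_\infty$. This follows by conditioning on all coordinates except one with the largest coefficient in absolute value. Thus, with probability at least $1-\epsilon/2$, every index surviving the first probe has $\|a_i\|_\infty\le2n/\epsilon$. Condition on such an outcome. Then initially

$$\Psi(M)\le(\operatorname{tr}M^TM)^{2p}\le(4n^5/\epsilon^2)^{2p}.$$

Call a round *successful* if the assumption of Lemma 1 holds, or if that assumption fails and the decrease of Lemma 3 takes place. There are at most $1+\log_2n$ rounds of the first kind. At the start of a round of the second kind we have $\Psi(M)\ge\|M\|^{4p}\ge1$. Since $\Psi$ never increases, the total number of successful rounds is at most

$$K=2+\log_2n+768^2\cdot2p\log(4n^5/\epsilon^2)=O(\log^2(n/\epsilon)).$$

Choose $C_0$ so that $T\ge48K$ and $T\ge192\log(2/\epsilon)$.

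Each executed round is successful with conditional probability at least $1/24$. Let $Y$ be the number of successful rounds plus the number of rounds omitted because $S$ is empty. Then $Y$ stochastically dominates a binomial variable with parameters $T$ and $1/24$. If $S$ is nonempty at the end, then $Y\le K\le T/48$. By Chernoff's bound this has probability at most $e^{-T/192}\le\epsilon/2$.

Hence all coordinates are settled with probability at least $1-\epsilon$. ∎

The same rule, with the same number of points, works on small boxes for smooth functions. The assumption on the Hessian below holds in particular at every nondegenerate stationary point.

**Theorem 2** *Let $f$ be twice continuously differentiable near a stationary point $x^*$, and assume that $f''(x^*)$ has no zero row. Let $\delta$, $\epsilon$ and $\rho\ge1$ be given. Then there exists $w_0>0$ with the following property. If a box contains $x^*$, and its longest side is at most $w_0$ and at most $\rho$ times its shortest side, then the rule keeps it with probability at least $1-2\epsilon$.*

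**Proof:** Otherwise there are such boxes $B_j$, shrinking to $x^*$, each kept with probability less than $1-2\epsilon$. Write $B_j=m_j+h_j\Omega_jQ$, where $h_j\to0$ and $\Omega_j$ is diagonal with entries in $[1/\rho,1]$. Write $x^*=m_j+h_j\Omega_ju_j$. After passing to a subsequence, $\Omega_j\to\Omega$ and $u_j\to u\in Q$.

Since (3) is positively homogeneous in $v$, the rule is unchanged when the function is multiplied by a positive constant. On $B_j$ we may therefore apply it to

$$F_j(x)=h_j^{-2}f(m_j+h_j\Omega_jx).$$

The gradients $F_j'$ converge uniformly on $Q_\delta$ to $H(x-u)$, where $H=\Omega f''(x^*)\Omega$ has no zero row. This limit is the gradient of a function $F$ of the form (1).

Run the rule on $F$ and on all $F_j$ with the same random numbers. The run on $F$ almost surely has the following properties:

(a) If $b_i=0$, then $F'_i$ has opposite nonzero values at the two points of the first probe.

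(b) No $F'_i$ with $i\in S$ vanishes at a probe point.

(c) The power vector is nonzero in every executed round.

These hold because, respectively, the rows of $H$ are nonzero, $\lambda$ has a density, and $M\ne0$.

If $v_j\to v$, then the product (3) for $F_j$ and $v_j$ tends to $Hv$, also when $v=0$. By (a) and (b), the sets $S$ after the first probe agree for all large $j$. By (b), (c) and induction over the finitely many later operations, the calculated vectors converge to those of the run on $F$, and the sets $S$ continue to agree for large $j$.

Thus, almost surely, if the run on $F$ ends with $S=\emptyset$, then so does the run on $F_j$ for all large $j$. The proof of Theorem 1 and Fatou's lemma show that the probability of keeping $B_j$ has lower limit at least $1-\epsilon$. This is a contradiction. ∎

## 4 Comparison with Other Rules

We show that both adaptivity and randomness are needed, and that the number of points must grow with $n$. All the examples are strictly convex quadratics with their minimizer in the interior of $Q$.

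### 4.1 Points Chosen in Advance

This class includes the regular and random points of [10].

**Theorem 3** *A non-adaptive $\frac12$-safe rule has $N\ge\frac12e^{n/128}$.*

**Proof:** Choose $\sigma$ uniformly in $\{-1,1\}^n$, and let $u=\sigma/2$ and $H=I+7\sigma\sigma^T/n$. If $x\in Q_\delta$ and $\sigma^Tx\le n/4$, then

$$\sigma_1f'_1(x)=\sigma_1x_1-\tfrac12+7\big(\sigma^Tx/n-\tfrac12\big)\le\tfrac32-\tfrac74<0 .$$

Each sample point is independent of $\sigma$ and has $\|x\|^2\le4n$. By Hoeffding's inequality it satisfies $\sigma^Tx>n/4$ with probability at most $e^{-n/128}$. Hence for some $\sigma$ the box is kept with probability at most $Ne^{-n/128}$. ∎

These Hessians have condition number 8, so the failure is not caused by ill-conditioning.

### 4.2 Deterministic Rules

**Theorem 4** *A deterministic $\frac12$-safe rule has $N\ge n-1$.*

**Proof:** Let $N\le n-2$. We construct the function while the rule runs, following the resisting oracle method of [13].

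We need one fact. If $Z$ and $W$ have the same size and $Z^TW$ is symmetric positive definite, then some symmetric positive definite $H$ satisfies $HZ=W$. Indeed, take

$$H=W(Z^TW)^{-1}W^T+\Pi, \tag{7}$$

where $\Pi$ is the orthogonal projection on the orthogonal complement of the range of $Z$.

Fix $b=(\frac12,\dots,\frac12)^T$. Let $x_1,\dots,x_j$ be a basis of the span $V$ of the points sampled so far. We maintain a positive definite $H$, an interior point $u$ of $Q$, and a set $J$ of $j+1$ indices, such that:

(i) $Hu=b$, and (1) reproduces all answers given so far;

(ii) $Hx_1,\dots,Hx_j$ vanish outside $J$;

(iii) the restrictions of $u,x_1,\dots,x_j$ to $J$ are linearly independent.

Initially $H=I$, $u=b$ and $J=\{1\}$. A new point $x\in V$ is answered using the current $H$.

Suppose $x\notin V$. We have $\mathbb R^n=V\oplus(HV)^\perp$, while $V+\mathbb Rx\ne\mathbb R^n$. So there is an arbitrarily small $h\in(HV)^\perp$ such that $\tilde u=u+h\notin V+\mathbb Rx$. Put

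$$Z=(\tilde u,x_1,\dots,x_j),\qquad W=(b,Hx_1,\dots,Hx_j).$$

The matrix $Z^TW$ is symmetric because $h\perp HV$. For small $h$ it is positive definite, $\tilde u$ is interior, and (iii) holds with $\tilde u$ in place of $u$.

The matrix $(Z,x)$ has rank $j+2$, and its rows indexed by $J$ are independent. Add one index to $J$ so that these rows form an invertible matrix. For any $\gamma$ there is then a vector $v$, vanishing outside the new $J$, with

$$Z^Tv=W^Tx,\qquad x^Tv=\gamma.$$

For large $\gamma$ the matrix $(Z,x)^T(W,v)$ is symmetric positive definite. By (7) there is a new $H$ with $H(Z,x)=(W,v)$. It agrees with the old one on $V$, so the earlier values and gradients are unchanged. We replace $u$ by $\tilde u$ and answer $x$ using the new $H$. This restores (i)–(iii).

At the end $|J|\le n-1$. For $i\notin J$ every observed value of $f'_i$ equals $-\frac12$, so the box is discarded. ∎

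### 4.3 Arbitrary Rules

**Theorem 5** *For all sufficiently large $n$, every $\frac12$-safe rule has $N>\log n/(15\log\log n)$.*

The proof embeds a small random linear system in $f$ so that settling all coordinates amounts to solving it. The use of Wishart matrices and their Schur complements is taken from [3].

**Proof:** Suppose that $N$ is at most the stated bound. Let $m$ be the largest even integer not exceeding $\log n/(7\log\log n)$. For large $n$ we have $m\ge20$, $N\le m/2$ and $n-m\ge(3m^6)^m$. By the usual volume bound for nets, we can choose unit vectors $v_1,\dots,v_{n-m}\in\mathbb R^m$ such that every unit vector is within distance $m^{-6}$ of one of them. Below, $c$ and $C$ are positive absolute constants.

Let $G=XX^T$, where $X$ is an $m\times(m+2)$ matrix of independent standard normal variables, and let $\beta=e_1/(24m)$. For $x=(\bar x,\hat x)\in\mathbb R^m\times\mathbb R^{n-m}$ put

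$$y=\bar x+\frac1n\sum_i\hat x_iv_i,\qquad f(x)=\tfrac12y^TGy-\beta^Ty+\frac{\|\hat x\|^2}{8nm^3}.$$

This function is almost surely strictly convex, with minimizer $(G^{-1}\beta,0)$. Moreover

$$n\,\partial f/\partial\hat x_i=-v_i^T(\beta-Gy)+\hat x_i/(4m^3). \tag{8}$$

An evaluation of $f$ and $f'$ can be simulated by the single product $Gy$. Fix the random numbers of the rule. By orthogonalizing, and adding products if necessary, we may assume that it obtains $Gq_1,\dots,Gq_N$ for adaptively chosen orthonormal vectors $q_j$. Let $V_j$ be the span of $q_1,\dots,q_j$. All sampled $y$ lie in $V_N$.

*The residual stays large.* Let $r_j$ be the unique vector in $\beta+GV_j$ which is orthogonal to $V_j$, so $r_0=\beta$. Let $G_j$ be the Schur complement of $G$ on $V_j^\perp$.

We use the following standard facts on Wishart matrices with identity scale [12, Theorem 3.2.10]. Let $\tilde G$ have order $\nu+1$ and $\nu+3$ degrees of freedom, and let $q$ be a fixed unit vector. Then

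$$\tilde Gq=\chi^2q+\chi g,$$

where $\chi^2$ is chi-squared with $\nu+3$ degrees of freedom and $g$ is standard normal in $q^\perp$. The Schur complement on $q^\perp$ is Wishart with $\nu+2$ degrees of freedom. These three objects are independent.

Given the first $j$ products, the next one reveals exactly $G_jq_{j+1}$. By induction, $G_j$ is therefore conditionally Wishart of order $m-j$ with $m+2-j$ degrees of freedom. Put $\nu=m-j-1$, and write $r_j=aq_{j+1}+w$ with $w\perp q_{j+1}$. One step of Gaussian elimination gives

$$r_{j+1}=w-ag/\chi. \tag{9}$$

We also need the known bound (cf. [5])

$$\mathbb E\|g+\mu\|^{-2}\le\frac1{\nu-4+\|\mu\|^2},\qquad\nu\ge5. \tag{10}$$

To check it, note that the left side equals $\mathbb E(\nu-2+2L)^{-1}$, where $L$ is Poisson with mean $\|\mu\|^2/2$. Multiplying by $\|\mu\|^2$ gives $\mathbb E[2L/(\nu-4+2L)]$. Multiplying by $\nu-4$ gives at most $\mathbb E[(\nu-4)/(\nu-4+2L)]$. The last two expectations sum to 1.

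Conditionally on the first $j$ products, (9), (10) and Jensen's inequality yield

$$\mathbb E\|r_{j+1}\|^{-2}\le\mathbb E\,\frac{\chi^2}{(\nu-4)a^2+\chi^2\|w\|^2}\le\frac{\nu+3}{\nu-4}\,\|r_j\|^{-2}.$$

Here $\nu\ge m/2\ge10$, and there are at most $m/2$ steps. Hence $\mathbb E\|r_N\|^{-2}\le e^{12}\|\beta\|^{-2}$.

Furthermore $\mathbb E\operatorname{tr}G=m(m+2)$ and $\mathbb E\operatorname{tr}G^{-1}=m$. By Markov's inequality, with probability at least $3/4$ we have

$$\|G\|\le12m(m+2),\qquad\|G^{-1}\|\le12m,\qquad\|r_N\|\ge c/m. \tag{11}$$

In this case $\|G^{-1}\beta\|\le1/2$, so the minimizer is interior to $Q$.

*A coordinate remains unsettled.* Assume (11). Let $h\in r_N+V_N$ satisfy $Gh\perp V_N$. Then for every $y\in V_N$,

$$h^T(\beta-Gy)=h^Tr_N=\|r_N\|^2 .$$

Since $h$ is a $G$-orthogonal projection of $r_N$, we have $h^TGh\le r_N^TGr_N$. Thus $\|h\|^2\le\|G\|\,\|G^{-1}\|\,\|r_N\|^2$, and

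$$\frac{h^T(\beta-Gy)}{\|h\|}\ge c\,m^{-5/2}.$$

Every sample point has $\|y\|\le2\sqrt m+2$, and hence $\|\beta-Gy\|\le Cm^{5/2}$. Choose $v_i$ within distance $m^{-6}$ of $h/\|h\|$. For large $m$, at every sample point,

$$v_i^T(\beta-Gy)\ge c\,m^{-5/2}-Cm^{-7/2}\ge m^{-3}.$$

Since $|\hat x_i|\le2$, formula (8) shows that all observed values of $\partial f/\partial\hat x_i$ are negative.

So, with probability at least $3/4$ over $G$ and the random numbers of the rule, the minimizer is interior to $Q$ and the box is discarded. Consequently some fixed $G$ with an interior minimizer makes the rule discard $Q$ with probability at least $3/4$. The rule is therefore not $\frac12$-safe. ∎

### 4.4 Limitations

For fixed $\delta$ and $\epsilon=1/2$, Theorems 1 and 5 leave a gap between $\log n/\log\log n$ and $\log^3n$. We do not know whether the enlargement of the box can be avoided. The constants in Theorem 1 are large, the width $w_0$ in Theorem 2 is not explicit, and we have made no numerical experiments. For the dimensions $n\le10$ tested in [10], the rule with $n+2$ points has the smaller bound.
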